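# The Role of the Acceptance Threshold in Self-training with Reused Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training usually rejects pseudo-labels of low confidence, and the usual explanation is that rejection removes label noise. We show that rejection has a much larger effect when every round uses the same unlabeled pool. For an overparameterized mixture of two Gaussians, we derive the exact limit of every self-training round. The limit is a self-consistent first-passage problem, and it is the same for averaging, least-squares and max-margin classifiers. We then determine how much a pool of normalized size $\bar u$ multiplies the value of a small labeled set. Without rejection the factor is $\Theta(\bar u)$. With any fixed positive threshold, however small, it is $e^{\Theta(\sqrt{\bar u})}$, with matching upper and lower bounds on the exponent. The reason is that rejection makes the iteration critical without any tuning: in the absence of signal, the fraction of the pool accepted after round $t$ is of order $1/t$.

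## 1 Introduction

Practical self-training retrains many times on one pool of unlabeled inputs, and in each round it accepts only the inputs on which the current model is confident. Oymak and Gulcu [1] studied both features on a Gaussian mixture. They obtained exact formulas for Fresh-ST, which draws a new batch in every round. They treated Iterative-ST, which reuses the pool, only by simulation. It performed worse, and they attributed the gap to confirmation bias [2]. Their logistic regression experiments also suggest that Iterative-ST is sensitive to the acceptance threshold.

This raises a question about how the two features interact. Once an input has been used for training, a high-dimensional model tends to repeat its pseudo-label. A rejected input has been inspected but never trained on. Can rejected inputs play the part of fresh data? If so, for how many rounds, and how many labels does this save?

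**Contributions.** We answer these questions in the overparameterized regime, with no change to the algorithm.

- **Exact dynamics on a reused pool:** We compute the limiting test error after every round, for every threshold and three standard learners (Theorem 3.2).
- **Rejection delays convergence:** With threshold zero, the iteration stops after one round. With a positive threshold and no signal, a fraction $\Theta(1/t)$ of the pool is accepted after round $t$ (Theorem 4.1).
- **The value of a label:** A positive threshold raises the label amplification from $\Theta(\bar u)$ to $e^{\Theta(\sqrt{\bar u})}$ (Theorem 4.2). Starting from a small advantage $a_0$ over random guessing, the required normalized pool size falls from order $1/a_0^2$ to order $\log^2(1/a_0)$.

### 1.1 Prior Art

Much of the theory of iterated self-training uses new data in each round, as [1] does. This includes the generalization bounds of [3], the weak-to-strong guarantee of [4], the replica analysis of [5], which allows a threshold, and the regression analysis of [6].

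For reused data, Cui and Lu [7] give exact asymptotics for two successive risk minimizations. Javanmard et al. [8] analyze many rounds of retraining after adding Onsager corrections, which remove the self-reinforcement studied here.

With threshold zero, the averaging iteration is a symmetric form of Lloyd's algorithm. That algorithm succeeds from a good initialization [9], but almost every partition can be a fixed point in high dimensions [10, 11]. Our threshold-zero baseline is a version of this known freezing. Known remedies change the algorithm, for example by deleting the diagonal of the Gram matrix and initializing spectrally [12], or by using Hartigan's rule [11]. We are not aware of earlier work that determines the many-round effect of a positive threshold on a reused pool.

Our proofs borrow Gaussian conditioning [13], the agreement of linear learners on nearly orthogonal data [14], and the Ornstein–Uhlenbeck time change for square-root boundaries [15]. The size of the overshoot under discrete monitoring is classical [16]. Mean-field systems in which absorbed particles push the remaining ones appear in [17]. In our system the absorptions also determine the monitoring times, and controlling those times is the main technical step.

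## 2 Problem setup

We begin with notation. Write $\rho(a,b)$ for the cosine of the angle between two vectors and $Q$ for the standard normal tail. The letters $c,C$ denote positive constants that depend only on the parameter $\gamma$ introduced below. The relation $A\asymp B$ means $cB\le A\le CB$, and $\Theta(\cdot)$ has the same meaning.

The data follow the binary Gaussian mixture $x=y\mu+\sigma g$. Here $\mu\in\mathbb R^p$ is a unit vector, $y$ is a uniform sign, and $g\sim\mathcal N(0,I_p)$ is independent of $y$. A linear classifier $\beta$ has test error $Q(a(\beta))$, where
$$a(\beta)=\rho(\beta,\mu)/\sigma .$$
The initial model $\beta_0$ is the average of $yx$ over $n\ge1$ labeled samples. Given an independent pool $x_1,\dots,x_u$ and a threshold $\Gamma\ge0$, round $t=0,1,\dots$ of Iterative-ST has two steps.

- **Step 1: Select and label.** For every input in the pool, set $\tilde y_i^{t+1}=\operatorname{sgn}(\beta_t^Tx_i)\,1(|\beta_t^Tx_i|\ge\Gamma\|\beta_t\|)$.
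- **Step 2: Retrain.** Fit $\beta_{t+1}$ to the pairs $(x_i,\tilde y_i^{t+1})$ with $\tilde y_i^{t+1}\neq0$.

Step 2 may use the averaging estimator of [1], ridge or minimum-norm least squares, or the max-margin classifier, all without intercept. The last is the limiting direction of gradient descent for unregularized logistic regression [18].

We work in the overparameterized regime
$$\sigma\to0,\qquad \sigma^4p\to\infty,\qquad \frac{n}{\sigma^4p}\to\bar n\ge0,\qquad \frac{u}{\sigma^4p}\to\bar u>0,\qquad \Gamma=\gamma\sigma . \tag{2.1}$$
Thus $\gamma$ is the threshold in units of the noise level. Since $\beta_0\sim\mathcal N(\mu,\sigma^2I_p/n)$, we have $a(\beta_0)\to\sqrt{\bar n}$ in probability. So $\sigma^4p$ is the sample size at which the test error is nontrivial, and **$a(\beta)^2$ is the normalized number of labels that the supervised estimator needs to match $\beta$.**

## 3 Understanding Self-Training on a Reused Pool

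The limit is described by the score of a typical input, multiplied by its true label, up to the round in which it is first accepted.

**Definition 3.1 (Acceptance process).** Let $\xi_0,\xi_1,\dots$ be independent standard normals. Set $a_0=\sqrt{\bar n}$, $U_0=a_0+\xi_0$ and $k_0=m_0=0$. With $\tau=\min\{t\ge0:|U_t|\ge\gamma\}$, define for $t\ge1$
$$k_t=\mathbb P(\tau<t),\qquad v_t=k_t-k_{t-1},\qquad m_t=\mathbb E[\operatorname{sgn}(U_\tau);\,\tau<t],$$
$$X_t=\sqrt{\bar u}\,m_t+\sum_{j=1}^t\sqrt{v_j}\,\xi_j,\qquad U_t=\frac{X_t}{\sqrt{k_t}},\qquad a_t=\frac{\sqrt{\bar u}\,m_t}{\sqrt{k_t}} .$$

The recursion is explicit, because $k_t$ and $m_t$ involve only $U_0,\dots,U_{t-1}$. Here $k_t$ is the accepted fraction of the pool and $v_t$ is the newly accepted fraction. The quantity $m_t$ is the fraction accepted with the correct label minus the fraction accepted with the wrong one.

**Theorem 3.2 (Limit of Iterative-ST).** *Assume (2.1) with $\gamma\ge0$, and use any of the three learners. For every fixed $t\ge1$, in probability,*
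$$a(\beta_t)\to a_t,\qquad \|\tilde y^t\|^2/u\to k_t .$$
*The same holds for any $\beta_0$ that is independent of the pool and satisfies $a(\beta_0)\to a_0$ in probability.*

In this limit confirmation bias is complete: a pseudo-label is never revised once accepted. All progress comes from the rejected inputs, whose scores perform a random walk. The variance of each step equals the fraction accepted in the previous round.

The theorem holds along every sequence satisfying (2.1). By a diagonal argument, it therefore also describes the proportional regime of [1], with an error that vanishes as $\sigma\to0$.

### 3.1 Self-training without rejection

When $\gamma=0$, we have $\tau=0$. For every $t\ge1$ this gives
$$a_t^2=\bar u\,\big(1-2Q(\sqrt{\bar n})\big)^2\asymp\min\{\bar u,\ \bar n\,\bar u\}. \tag{3.1}$$
Each label is multiplied by a factor of order $\bar u$, and later rounds add nothing.

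## 4 Algorithmic Insights: Benefits of Rejection

From now on $\gamma>0$ is fixed.

### 4.1 Rejection Delays Convergence

We first consider an initial model that carries no signal. The sequence $k_t$ then depends only on $\gamma$. Let $k_\infty$ be its limit.

**Theorem 4.1 (Inverse-square law).** *If $\bar n=0$, then for all $t\ge1$,*
$$v_t\ge\frac{c}{t^2},\qquad \frac ct\le k_\infty-k_t\le\frac Ct .$$

Each new batch moves the model slightly, and this pushes a further batch over the threshold. One might expect the batch sizes to shrink geometrically. Theorem 4.1 shows that this never happens, whatever the value of $\gamma$.

### 4.2 Amplification of the Labels

Our main result determines what the labels are worth after self-training.

**Theorem 4.2 (Label amplification).** *For all $\bar n\ge0$, $\bar u>0$ and $t\ge1$,*
$$a_t^2\le\min\big\{\bar u,\ \bar n\,e^{C(1+\sqrt{\bar u})}\big\}.$$
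*If $\bar u\ge C$ and $t\ge\sqrt{\bar u}$, then also*
$$a_t^2\ge\min\big\{c\,\bar u,\ \bar n\,e^{c\sqrt{\bar u}}\big\}.$$

In particular, for large $\bar u$, a labeled set with $\bar n\ge e^{-c\sqrt{\bar u}}$ yields test error at most $e^{-c\bar u}$. This matches a fully labeled pool up to the constant in the exponent. If instead $\bar n\le e^{-C\sqrt{\bar u}}$, the test error stays within $e^{-c\sqrt{\bar u}}$ of $1/2$ in every round.

The square root comes from Theorem 4.1. We show that each newly accepted batch is at least as informative as a fresh batch of the same size, labeled by a model trained on the previous batch alone. Batch $t$ has normalized size about $\bar u/t^2$, so it amplifies the signal until $t$ is of order $\sqrt{\bar u}$. The upper bound shows that neither the accumulated data nor the later small batches can improve this exponent.

### 4.3 Comparison with Fresh Batches

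The next lemma gives Fresh-ST the same total budget.

**Lemma 4.3 (Fresh batches).** *Split the pool into a fixed number of batches and use each for one round. For any split and any thresholds, the final limit satisfies $a^2\le\bar n\,e^{\bar u/e}$. With threshold zero, some split achieves $a^2\ge\frac{\bar u}{8}\min\{1,\ \bar n\,4^{\lfloor\bar u/32\rfloor}\}$.*

For a fixed target error in $(0,1/2)$ and $\bar n\to0$, the three results compare as follows.

| Procedure | Amplification of the labels | Required pool size $\bar u$ |
|---|---|---|
| Reused pool, $\gamma=0$ | $\Theta(\bar u)$ | $\Theta(1/\bar n)$ |
| Reused pool, any fixed $\gamma>0$ | $e^{\Theta(\sqrt{\bar u})}$ | $\Theta(\log^2(1/\bar n))$ |
| Fresh batches, best split | $e^{\Theta(\bar u)}$ | $\Theta(\log(1/\bar n))$ |

With fresh batches, a threshold saves at most a constant factor in unlabeled data. On a reused pool, it turns a polynomial requirement into a polylogarithmic one.

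## 5 Conclusions

On a reused pool, the acceptance threshold keeps part of the data out of training and releases it slowly. This raises the value of a label from $\Theta(\bar u)$ to $e^{\Theta(\sqrt{\bar u})}$. The remaining cost of reuse, relative to fresh batches, is one logarithmic factor in the pool size.

These results describe a specific algorithm and are not minimax bounds. They concern the regime (2.1), and, as in [1], the dimension tends to infinity before the number of rounds does. It remains open to find the exact constant in the exponent, to let the number of rounds grow with $p$, and to decide whether a decreasing threshold attains $e^{\Theta(\bar u)}$.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

All $o(\cdot)$ and $O(\cdot)$ terms here hold in probability. The iterates' directions are unchanged if we flip the sign of an input, or rescale all inputs together with $\Gamma$ and the ridge penalty. We may therefore use the inputs $z_i=\theta+g_i$, where $\theta=\mu/\sigma$, with threshold $\gamma$. Let $Z$ be the matrix with rows $z_i$.

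By (2.1), $u/p\to0$, $u\|\theta\|^2/\sqrt{up}\to\sqrt{\bar u}$, and $u\|\theta\|=o(\sqrt{up})$. The singular values of a $u\times p$ standard Gaussian matrix are $\sqrt p+O(\sqrt u)$ [19]. Hence, uniformly over $\alpha\in\mathbb R^u$ with $\|\alpha\|\le2\sqrt u$,
$$ZZ^T=pI+\sqrt{up}\,W,\quad \|W\|=O(1),\qquad \frac{\theta^TZ^T\alpha}{\sqrt{up}}=\frac{\sqrt{\bar u}}{u}\sum_i\alpha_i+o(1). \tag{A.1}$$

**An irrevocable process.** First consider the averaging algorithm in which every accepted input keeps its first pseudo-label. Call its label vectors $\hat y^t$, with $\hat y^0=0$, and call an input *pending* until it is accepted. Put $\Delta_0=\beta_0$ and $\Delta_t=Z^T(\hat y^t-\hat y^{t-1})$. Let $e_0,e_1,\dots$ be the Gram–Schmidt basis of these vectors. If $\gamma=0$, nothing is pending after round $0$ and only $e_0$ is needed. If $\gamma>0$, all $v_t$ are positive.

In round $t$, reveal $\xi_{i,t}=g_i^Te_t$ for each pending input, and then reveal the newly accepted inputs completely. The revealed data determine the decisions of round $t$ and the vector $e_{t+1}$. Given these data, the components of the pending $g_i$ orthogonal to $e_0,\dots,e_t$ are still independent standard Gaussians. Complete the array $(\xi_{i,t})$ with independent standard normals for inputs already accepted. The whole array is then i.i.d. standard normal.

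We claim that, for all but $o(u)$ indices $i$, the label $\hat y_i^t$ equals $\operatorname{sgn}(U_\tau)1(\tau<t)$ computed from $(\xi_{i,j})_j$ in Definition 3.1. This holds for $t=1$, because the first scores are $a(\beta_0)+\xi_{i,0}$.

Suppose the claim holds up to $t$. The law of large numbers and (A.1) give $\|\Delta_j\|^2/(up)\to v_j$ for $1\le j\le t$, and $\theta^TZ^T\hat y^t/\sqrt{up}\to\sqrt{\bar u}\,m_t$. For $l<j$, each input in $\Delta_j$ was pending at the start of round $l$, so
$$|\Delta_j^Te_l|\le u\|\theta\|+\sum_i|\xi_{i,l}|=o(\sqrt{up}).$$
It follows that $Z^T\hat y^t/\sqrt{up}=o(1)e_0+\sum_{j=1}^t(\sqrt{v_j}+o(1))e_j$. The normalized score of a pending input is therefore its value of $U_t$, up to an error $o(1)(1+\sum_{j\le t}|\xi_{i,j}|)$. Since $U_t$ has no atoms, the claim holds for $t+1$.

**The actual process.** We show by induction that $\|\tilde y^t-\hat y^t\|=o(\sqrt u)$. For $t=1$ the two vectors are equal.

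Let $S$ be the support of $\tilde y^t$. Each learner returns a positive multiple of $Z^T\alpha$, where $\alpha$ is supported on $S$ and $\|\alpha-\tilde y^t\|=o(\sqrt u)$:

- For averaging, $\alpha=\tilde y^t$.
- For ridge penalty $r\ge0$, take $\alpha_S=(p+r)(Z_SZ_S^T+rI)^{-1}\tilde y^t_S$ and apply (A.1).
- For max-margin, the rescaled dual variables $b=(\alpha_i\tilde y_i^t)_{i\in S}$ maximize $\mathbf 1^Tb-b^TAb/2$ over $b\ge0$, where $\|A-I\|=o(1)$. Comparison with $b=\mathbf 1$ gives $\|b-\mathbf 1\|^2\le o(1)(\|b\|^2+u)$.

The induction hypothesis and (A.1) now give $a(\beta_t)\to a_t$ and
$$Z\beta_t/\|\beta_t\|=(k_t^{-1/2}+o(1))\big(\sqrt{p/u}\,\alpha+W\alpha\big).$$
Since $p/u\to\infty$ and $\|W\alpha\|=O(\sqrt u)$, all but $o(u)$ inputs in $S$ keep their labels. On the coordinates where both $\tilde y^t$ and $\hat y^t$ vanish, the scores of the two processes differ by $o(\sqrt u)$ in norm. As $U_t$ has no atoms, only $o(u)$ decisions differ. ∎

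## B Proofs for Section 4

Throughout, $\gamma>0$. For $t\ge1$ put
$$w_t=\sqrt{v_t},\quad b_t=\gamma\sqrt{k_t},\quad D_t=\sqrt{\bar u}\,m_t,\quad d_t=D_t-D_{t-1},\quad \delta_t=d_t/w_t .$$
Also put $D_0=0$, $\delta_0=a_0$ and $I_t=\sum_{j=0}^t\delta_j^2$. We can write $X_t=D_t+B(k_t)$ for a Brownian motion $B$ independent of $\xi_0$. Acceptance in round $t\ge1$ means $|X_t|\ge b_t$.

### B.1 Two one-step estimates

**Lemma B.1 (A new batch is as good as a fresh one).** *For all $t\ge0$,*
$$m_{t+1}-m_t\ge v_{t+1}(1-2Q(\delta_t))\ge0 .$$
*Consequently $\delta_{t+1}\ge\frac12\sqrt{\bar u\,v_{t+1}}\,\min\{\delta_t,1\}$.*

**Proof.** Since $Q$ is log-concave,
$$\frac{Q(z+\delta)}{Q(z-\delta)}\le\frac{Q(\delta)}{1-Q(\delta)}\qquad(z,\delta\ge0). \tag{B.1}$$
This settles $t=0,1$. For $t\ge2$ we may assume by induction that $d_1,\dots,d_t\ge0$.

Consider log-concave functions $f$ with $f(x)\ge f(-x)$ for all $x\ge0$. This class is closed under restriction to a symmetric interval. It is closed under convolution with a centered Gaussian density $\phi$, because convolution preserves log-concavity [20] and $\phi(x-z)\ge\phi(x+z)$ for $x,z\ge0$. It is also closed under a shift by $d\ge0$, because
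$$f(x-d)\ge\min\{f(x+d),f(-x-d)\}=f(-x-d)\qquad(x\ge0).$$
Hence the density $f$ of $X_{t-1}$ on $\{\tau\ge t\}$ belongs to the class.

The probabilities of acceptance in round $t$ with a positive and a negative label therefore satisfy
$$P_+\ge\int f(-x)\,Q\Big(\frac{b_t-x}{w_t}-\delta_t\Big)dx,\qquad P_-=\int f(-x)\,Q\Big(\frac{b_t-x}{w_t}+\delta_t\Big)dx .$$
On the support of $f$ we have $|x|\le b_{t-1}\le b_t$. So (B.1) gives $P_+-P_-\ge(P_++P_-)(1-2Q(\delta_t))$. Finally, $1-2Q(\delta)\ge\frac12\min\{\delta,1\}$. ∎

In the rest of Sections B.1–B.3 we assume $a_0\le1$. Then $v_1$, $v_2$ and $1-k_1$ are all at least $c$. In particular, $k_t\asymp1$ for $t\ge1$, and $b_t-b_{t-1}\le Cv_t$ for $t\ge2$.

**Lemma B.2 (Mass near the threshold).** *Let $0\le D\le b_1/2$ and $k_1\le k\le1$. On the event that $-b_1<B(k')<\gamma\sqrt{k'}-D$ for all $k'\in[k_1,k]$, the gap $\gamma\sqrt k-D-B(k)$ has density at least $cz$ at each $z\in(0,b_1/2)$. Consequently, for $t\ge1$,*
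$$D_{t-1}\le b_1/2\quad\Longrightarrow\quad v_{t+1}\ge c\min\{1,(w_t+d_t)^2\}. \tag{B.2}$$

**Proof.** The upper boundary lies above its chord, whose slope is at most $C$. It suffices that $B$ stay in the strip of width $b_1$ below this chord. The initial distance to the chord has density at least $c\sin(\pi z/b_1)$ on $(0,b_1)$. Removing the slope by Girsanov's formula costs a bounded factor, and the sine is the principal Dirichlet eigenfunction of the strip. This proves the density bound.

For (B.2) with $t\ge2$, take $D=D_{t-1}$ and $k=k_{t-1}$. Together with $|U_0|<\gamma$, the event implies $\tau\ge t$. If the gap is at most $w_t+d_t$ and $\xi_t\ge C$, then $\tau=t$. For $t=1$, use $v_2\ge c$. ∎

### B.2 The walk without drift

Let $\mathbb P_\circ$ describe the walk with the same step variances $v_t$ but with $a_0$ and all $D_t$ replaced by zero. Put $v^\circ_{t+1}=\mathbb P_\circ(\tau=t)$ and
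$$\varepsilon_T=\max_{t\le T}|\mathbb P_\circ(\tau<t)-k_t| .$$
The true walk is obtained by shifting each $\xi_j$ by $\delta_j$. Its likelihood ratio up to round $t$ is $\exp(\sum_{j\le t}\delta_j\xi_j-I_t/2)$. The driftless event $\{\tau=t\}$ is symmetric under $\xi\mapsto-\xi$, and the total variation distance is at most $\sqrt{I_t}$. Hence
$$v_{t+1}\ge e^{-I_t/2}v^\circ_{t+1},\qquad \varepsilon_T\le\sqrt{I_{T-1}} . \tag{B.3}$$

The process $V(\ell)=B(k_1e^\ell)/\sqrt{k_1e^\ell}$ is a stationary Ornstein–Uhlenbeck process with generator $\mathcal L=(\partial_z^2-z\partial_z)/2$. Round $t\ge1$ inspects it at time $\ell_t=\log(k_t/k_1)\le C$. For $t\ge2$, call $(\ell_{t-1},\ell_t]$ *step $t$*. Its length is of order $v_t$.

Under $\mathbb P_\circ$, call a path *alive* during step $t$ if $\tau\ge t$. Let $f(\ell,\cdot)$ be the density of the alive paths with respect to the standard Gaussian measure. Define
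$$\lambda(\ell)=f(\ell,\gamma),\qquad M(\ell)=\mathbb P_\circ(\text{alive},\ |V(\ell)|<\gamma),\qquad \eta(\ell)=1-M(\ell)-k_1e^\ell,$$
$$H_t(h)=\mathbb P_\circ\big(\tau>t,\ |V|\text{ reaches }\gamma\text{ during }[\ell_t,\ell_t+h]\big).$$
Set $\lambda(\ell)=q:=1-2Q(\gamma)$ for $\ell\le0$. Inspections remove only mass outside $(-\gamma,\gamma)$. So $M$ and $\eta$ are continuous, and they extend continuously to $\ell=0$.

**Lemma B.3 (Boundary identities).** *There are completely monotone functions $G,N$, depending only on $\gamma$, such that*
$$\lambda(\ell)=q+\int_0^\ell G(\ell-r)M'(r)\,dr, \tag{B.4}$$
$$H_t(h)=\int_0^\infty\lambda(\ell_t-r)\,[N(r)-N(r+h)]\,dr . \tag{B.5}$$
*For $i=0,1,2$ and $0<r\le C$, both $|G^{(i)}(r)|$ and $|N^{(i)}(r)|$ are of order $r^{-i-1/2}$. In particular, $H_t$ is concave and $H_t(0)=0$.*

**Proof.** Work with even functions on $(-\gamma,\gamma)$, with inner product weighted by the standard normal density $\varphi$. Let $(\kappa_i,\psi_i)_{i\ge1}$ and $(\nu_i,\chi_i)_{i\ge0}$ be the normalized Dirichlet and Neumann eigenpairs of $-\mathcal L$, with $\nu_0=0$. The standard asymptotics for regular Sturm–Liouville problems [21, Ch. 1] give
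$$\kappa_i\asymp\nu_i\asymp i^2,\qquad |\psi_i'(\gamma)|\asymp i,\qquad |\chi_i(\gamma)|\asymp1\qquad(i\ge1).$$
Define
$$G(r)=\sum_i\chi_i(\gamma)^2e^{-\nu_ir},\qquad N(r)=\sum_i\kappa_i\langle1,\psi_i\rangle^2e^{-\kappa_ir}.$$
Since $\kappa_i\langle1,\psi_i\rangle=-\varphi(\gamma)\psi_i'(\gamma)$, all coefficients are of order one. This gives the kernel estimates.

Inside the interval, $\partial_\ell f=\mathcal Lf$ and $f(0,\cdot)=q$. During step $t$, $f$ is smooth up to the boundary. Since $0\le f\le1$, we also have $|M'(\ell)|\le C(\ell-\ell_{t-1})^{-1/2}$ there. Green's formula gives
$$\langle f,\chi_i\rangle'=-\nu_i\langle f,\chi_i\rangle+\chi_i(\gamma)M',\qquad \langle f,\psi_i\rangle'=-\kappa_i\langle f,\psi_i\rangle+\kappa_i\langle1,\psi_i\rangle\lambda .$$
Solving the first equation and evaluating the Neumann expansion at $\gamma$ gives (B.4). Solving the second gives $M(\ell)=\int_0^\infty\lambda(\ell-r)N(r)\,dr$. Killing paths continuously after time $\ell_t$ sets $\lambda=0$ from then on. The mass lost by time $\ell_t+h$ is then (B.5). ∎

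**Lemma B.4 (Estimates within a step).** *Suppose $I_{T-1}\le1$, and let $2\le t\le T$. Then:*

1. *$v_t\ge cv_{t-1}$.*
2. *$H_{t-1}(h)\le C(h+v_t)$ for all $h>0$.*
3. *During step $t$, $f(\ell,z)\le C\big((\gamma-|z|)_++w_t\big)$. In particular, $\lambda\le Cw_t$.*
4. *The integral of $\lambda$ over step $t$ is at least $cw_t^3$.*
5. *On $[\ell_{t-1},\ell_t]$, we have $cv_t-\varepsilon_T\le\eta\le Cv_t+\varepsilon_T$.*

**Proof.** Lemma B.2 with $D=0$ shows that, just after time $\ell_{t-1}$, the alive density at small distance $z$ from the threshold is at least $cz$. At time $\ell_{t-1}+r$ in step $t$, it follows that $\lambda\ge c\sqrt r$ and that the alive mass outside the interval is at least $cr$. This proves part 4. It also gives $v^\circ_{j+1}\ge cv_j$ for $j\ge2$, and the case $j=1$ is immediate. Part 1 now follows from (B.3).

A path that reaches $\pm\gamma$ is outside the interval at any given later time with conditional probability at least $Q(\gamma)$. Therefore
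$$H_s(\ell_j-\ell_s)\le C\,\mathbb P_\circ(s<\tau\le j)\qquad(1\le s<j). \tag{B.6}$$
We next show that $v^\circ_{t+1}\le Cv_t$. Let $h_t=\ell_t-\ell_{t-1}$. If $\ell_{t-1}<h_t$, then $h_t\ge\ell_2\ge c$ and the bound is trivial. Otherwise let $s$ be the largest index with $\ell_{t-1}-\ell_s\ge h_t$. Concavity, (B.6) and (B.3) give
$$v^\circ_{t+1}\le H_s(\ell_t-\ell_s)\le2H_s(\ell_{t-1}-\ell_s)\le C\sum_{j=s+2}^{t}v^\circ_j\le C(k_t-k_{s+1})\le Ch_t .$$
Applying (B.6) again gives $H_{t-1}(h_t)\le Ch_t$. Concavity then proves part 2.

A path within distance $z\le\gamma$ of the threshold reaches it within time $z^2$ with probability at least $c$. By part 2, the alive mass within this distance just after time $\ell_{t-1}$ is at most $C(z^2+v_t)$. Its Lebesgue density is even and log-concave, so it increases with the distance from the threshold. Averaging over distances between $z+w_t$ and $2(z+w_t)$ bounds the density at distance $z$ by $C(z+w_t)$. If $2(z+w_t)>\gamma$, this bound is trivial. Evolving for a time at most $h_t$ proves part 3.

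Finally, during step $t$,
$$\eta(\ell)=\big[\mathbb P_\circ(\tau<t)-k_t\big]+\big[k_t-k_1e^\ell\big]+\mathbb P_\circ(\text{alive},\ |V(\ell)|\ge\gamma).$$
The second term is of order $\ell_t-\ell$. The third lies between $c(\ell-\ell_{t-1})$ and $H_{t-1}(h_t)\le Cv_t$. This proves part 5. ∎

### B.3 The main estimate

**Lemma B.5 (Small batches come late).** *Suppose $I_{T-1}\le1$. Let $1\le s\le T$ and $\omega=\sqrt{v_s+\varepsilon_T}$. Then*
$$k_T-k_s\le C\omega\qquad\text{and}\qquad s\ge c/\omega .$$

**Proof.** Both claims are trivial unless $\omega$ is smaller than a suitable constant, which we assume. Then $s\ge3$.

Let $\ell_*$ minimize $\eta$ on $[0,\ell_s]$. By Lemma B.4(5), $-\omega^2\le\eta(\ell_*)\le C\omega^2$. Since $v_2\ge c$, this forces $\ell_*>\ell_2\ge c$. Moreover, the step $j\le s$ containing $\ell_*$ has $v_j\le C\omega^2$. Thus $\lambda(\ell_*)\le C\omega$.

Put $\zeta=\eta-\eta(\ell_*)$. Then $\zeta\ge0$ on $[0,\ell_*]$ and $\zeta\ge-C\omega^2$ on $[0,\ell_T]$. With $*$ denoting convolution on $[0,\ell]$, identity (B.4) becomes
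$$\lambda+(G*\zeta)'=F,\qquad F(\ell)=q+\zeta(0)G(\ell)-k_1\int_0^\ell G(r)e^{\ell-r}dr . \tag{B.7}$$
Here $F'\le-c$ on $(0,\ell_T]$, and $|F'|\le C$ on $[\ell_*/2,\ell_*]$. The function $\zeta$ is smooth from the left at $\ell_*$ and vanishes there. Integration by parts therefore gives
$$\lambda(\ell_*)=F(\ell_*)+\int_0^{\ell_*}\zeta(\ell_*-r)\,|G'(r)|\,dr . \tag{B.8}$$

**Step 1: Looking forward.** Integrate (B.7) over $[\ell_*,\ell_T]$, and let $h=\ell_T-\ell_*$. We get
$$\int_{\ell_*}^{\ell_T}\big[\lambda(r)+G(\ell_T-r)\zeta(r)\big]dr=\int_0^h\Big[F(\ell_*+z)+\int_0^{\ell_*}\zeta(\ell_*-r)|G'(r+z)|\,dr\Big]dz .$$
The left side is at least $-C\omega^2\sqrt h$. Since $|G'|$ decreases, (B.8) bounds the bracket on the right by $C\omega-cz$. Hence $ch^2\le C\omega h+C\omega^2\sqrt h$, so $h\le C\omega$. This proves the first claim.

**Step 2: Looking backward.** For $h>0$ define
$$\Lambda(h)=\int_{\ell_*-h}^{\ell_*}\lambda(r)\,dr,\qquad E(h)=1+\int_h^{\ell_*}\zeta(\ell_*-r)\,r^{-5/2}dr .$$
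For $h\le\ell_*/2$, integrate (B.7) over $[\ell_*-h,\ell_*]$ and subtract $h$ times (B.8). The terms involving $\zeta(\ell_*-r)$ with $r<h$ are nonpositive, so
$$\Lambda(h)\le h\lambda(\ell_*)+Ch^2+\int_h^{\ell_*}\zeta(\ell_*-r)\big[G(r-h)-G(r)+hG'(r)\big]dr .$$
The bracket is at most $Ch^2r^{-5/2}$ for $r\ge2h$, and at most $C(r-h)^{-1/2}$ for $h<r<2h$. Averaging the inequality over window lengths in $[h,2h]$ removes this singularity. As $\Lambda$ is increasing, we obtain
$$\Lambda(h)\le Ch^2E(h)\qquad(\omega\le h\le\ell_*/4). \tag{B.9}$$

Let $J_h$ be the set of steps that meet $[\ell_*-h,\ell_*]$. Its last member is $j$. Its interior members lie inside the window, so Lemma B.4(4) applies to them. Its first member, if different from $j$, is controlled by the next one through Lemma B.4(1). Therefore
$$\sum_{t\in J_h}w_t^3\le C(\Lambda(h)+\omega^3). \tag{B.10}$$
By Lemma B.4(5), for $\omega\le h\le\ell_*/4$,
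$$\int_0^h\zeta(\ell_*-r)\,dr\le C\sum_{t\in J_h}w_t^4+C\omega^2h\le C\big(\Lambda(h)^{4/3}+h^3\big).$$
Combining this with (B.9) gives
$$E(h/2)\le(1+C\vartheta(h))\,E(h),\qquad \vartheta(h)=\big(\Lambda(h)h^{-3/2}\big)^{1/3}+h^{1/2}. \tag{B.11}$$

**Step 3: Iterating over scales.** Consider the scales $h^{(i)}=2^{-i}\ell_*/4$, $i\ge0$, that are at least $\omega$. Lemma B.4(2) gives $H_{j-1}(\omega)\le C\omega$. Also $N(r)-N(r+\omega)\ge c\,\omega(r+\omega)^{-3/2}$ for $r\le\ell_*$. So (B.5) implies
$$\sum_i\Lambda(h^{(i)})\,(h^{(i)})^{-3/2}\le C\int_0^{\ell_*}\frac{\lambda(\ell_*-r)}{(r+\omega)^{3/2}}\,dr\le C .$$
In the last bound, step $j$ contributes at most $C\omega^{3/2}$. For the earlier steps, moving the reference time from $\ell_{j-1}$ to $\ell_*$ only decreases the kernel.

Thus $\sum_i\vartheta(h^{(i)})^3\le C$. Since $E(h^{(0)})\le C$, Hölder's inequality and (B.11) give
$$E(h^{(i)})\le C\exp(Ci^{2/3})\le C\,(h^{(i)})^{-1/4}.$$
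Substituting this into (B.9) improves the estimate to $\vartheta(h^{(i)})\le C(h^{(i)})^{1/12}$. These numbers have a bounded sum, so a second use of (B.11) gives $E(h^{(i)})\le C$ at every scale.

At the last scale $h\in[\omega,2\omega)$ we conclude that $\Lambda(h)\le C\omega^2$. By (B.10) and Hölder's inequality,
$$c\,\omega\le\sum_{t\in J_h}w_t^2\le(C\omega^2)^{2/3}|J_h|^{1/3}.$$
Hence $s\ge|J_h|\ge c/\omega$. ∎

### B.4 Proof of Theorem 4.1

If $a_0=0$, symmetry gives $m_t=0$ for all $t$. So $I_T=\varepsilon_T=0$ for all $T$. Put $r_t=k_\infty-k_t$. Lemma B.5 gives $v_t\ge c/t^2$ and $r_t\le C\sqrt{v_t}$. Summing the first bound gives $r_t\ge c/t$.

The second bound reads $r_{t-1}-r_t\ge cr_t^2$. If $r_t\ge r_{t-1}/2$, it implies $1/r_t-1/r_{t-1}\ge c/2$. Otherwise this difference is at least $1/r_{t-1}\ge1$. Hence $r_t\le C/t$. ∎

### B.5 Proof of Theorem 4.2

#### B.5.1 Lower bound

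By Lemma B.1, $D_t$ is nondecreasing, and $a_t\ge D_t$. If $a_0>1/2$, then $m_1\ge c$ and we are done. The case $a_0=0$ is trivial. So assume $0<a_0\le1/2$, in which case $m_1\asymp a_0$.

Fix a large constant $K$, then a small constant $c_1\le1/2$, and let $\bar u$ be large in terms of both. Put $T_*=\lfloor c_1\sqrt{\bar u}\rfloor$. Let $t_1\ge1$ be the first index with $\delta_{t_1}>1/2$, or $\infty$ if there is none.

**Growth while the signal is weak.** We claim that
$$\bar u\,v_t\ge K\qquad\text{for }1\le t\le\min\{t_1,T_*\}. \tag{B.12}$$
This holds for $t=1$. Let $t\ge2$ be in the stated range, and assume the claim for smaller indices.

Lemma B.1 gives $\delta_j\ge\frac12\sqrt K\,\delta_{j-1}$ for $1\le j<t$. As $\delta_{t-1}\le1/2$, we get $I_{t-1}\le1$, so Lemma B.4 applies with $T=t$. By its first part, for large $K$, both $d_j$ and $d_jw_j$ at least double at each index $2\le j<t$. Hence $D_j\le2d_j\le w_j$ for $1\le j<t$.

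Couple the true and driftless walks using the same $\xi_j$. If their decisions first differ in round $j\ge1$, then the driftless walk is still pending and $\big||B(k_j)|-b_j\big|\le D_j$. This has probability at most $CD_j(D_j+w_j)$, by Lemma B.4(3) for $j\ge2$ and directly for $j=1$. Round $0$ contributes at most $Ca_0\le Cd_1w_1$. Therefore
$$\varepsilon_t\le C\sum_{j=1}^{t-1}d_jw_j\le Cd_{t-1}w_{t-1}\le Cv_{t-1}\le Cv_t .$$
Lemma B.5 with $s=T=t$ now gives $v_t\ge c/t^2\ge c/(c_1^2\bar u)$. This proves (B.12) for small $c_1$. Lemmas B.1 and B.4(1) then give $d_t\ge2d_{t-1}$ for $2\le t\le\min\{t_1,T_*\}$.

If $t_1>T_*$, then for all $t\ge T_*$ we have $a_t\ge d_{T_*}\ge2^{T_*-1}d_1\ge a_0e^{c\sqrt{\bar u}}$, as required.

**Growth once the signal is strong.** Suppose instead that $t_1\le T_*$. Let $t_2$ be the first index with $d_{t_2}\ge b_1/4$. At $t=t_1$ we have
$$\delta_t\ge1/2,\qquad \bar u\,d_t^2\ge K/4,\qquad d_j\ge2d_{j-1}\quad(2\le j\le t). \tag{B.13}$$
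Suppose (B.13) holds at some $t<t_2$. Then $D_{t-1}\le d_t<b_1/4$, so (B.2) gives $v_{t+1}\ge cd_t^2$. Lemma B.1 gives $\delta_{t+1}\ge c\sqrt K$, and hence $d_{t+1}\ge c\sqrt K\,d_t$. These constants do not depend on $K$, so (B.13) holds at $t+1$ when $K$ is large.

Thus $d_t$ doubles up to time $t_2$, and $t_2\le T_*+C\log\bar u\le\sqrt{\bar u}-1$. Doubling also gives $D_{t_2-1}\le b_1/2$, so $v_{t_2+1}\ge c$ by (B.2). Since $\delta_{t_2}\ge d_{t_2}\ge c$, Lemma B.1 gives $m_{t_2+1}\ge c$. Hence $a_t^2\ge c\bar u$ for all $t\ge\sqrt{\bar u}$.

#### B.5.2 Upper bound

Since $m_t\le k_t\le1$, we always have $a_t^2\le\bar u$. Let $R=\max\{\bar u,R_0\}$, where $R_0$ is a large constant. We will show that, for a constant $C_0$ and every $T\ge1$,
$$a_0\le R^{-6}\ \text{ and }\ m_T\le R^{-6}\quad\Longrightarrow\quad m_{T+1}\le a_0e^{C_0\sqrt R}. \tag{B.14}$$
This suffices. If $a_0\le R^{-6}e^{-C_0\sqrt R}$, induction from $m_1\le a_0$ bounds every $m_t$, and $a_t\le C\sqrt R\,m_t$. For larger $a_0$, the theorem follows from $a_t^2\le R$.

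Assume the hypotheses of (B.14), and let $1\le t\le T$. Since $0\le m_j-m_{j-1}\le v_j$ and $a_0\le Cm_1$,
$$I_t\le a_0^2+Rm_t\le2Rm_t\le2R^{-5}.$$
So Lemmas B.4 and B.5 apply with horizon $T+1$, and $\varepsilon_{T+1}\le1/R$ by (B.3).

**A response inequality.** Let $S=\operatorname{sgn}(U_\tau)1(\tau\le t)$ for the driftless walk, and let $L=\sum_{j=0}^t\delta_j\xi_j$. The function $S$ is odd in $\xi$, and $L\sim\mathcal N(0,I_t)$. Hence
$$m_{t+1}=\mathbb E_\circ\big[S\,e^{-I_t/2}\sinh L\big]\le\mathbb E_\circ[SL]+CI_t^{3/2}\le a_0+\frac{m_t}4+\sum_{j=1}^t\delta_j\,\mathbb E_\circ[S\xi_j].$$

Fix $1\le j\le t$. Let $f_j$ be the density of $B(k_j)$ on $\{\tau\ge j\}$ under $\mathbb P_\circ$. Let $\Psi(x)$ be the probability that $S=1$, given $\tau\ge j$ and $B(k_j)=x$. Shifting paths upward shows that $\Psi$ is nondecreasing, so $d\Psi$ is a probability measure on $[-b_j,b_j]$. Because the boundaries increase, the reflection principle gives
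$$\Psi(b_j-z)\le2Q\big(z/\sqrt{k_t-k_j}\big)\qquad(z>0),$$
where the right side is zero if $j=t$.

For $|x|\le b_j$ we have $f_j(x)\le C(b_j-x+w_j)$, by Lemma B.4(3) for $j\ge2$ and directly for $j=1$. Gaussian integration by parts and symmetry now give
$$\mathbb E_\circ[S\xi_j]=2w_j\int f_j\,d\Psi\le Cw_j\sqrt{k_t-k_{j-1}} .$$
Using $\delta_jw_j\le\sqrt R\,(m_j-m_{j-1})$ and summing by parts, we obtain
$$m_{t+1}\le a_0+\frac{m_t}4+C\sqrt R\sum_{j=1}^tm_j\Big(\sqrt{k_t-k_{j-1}}-\sqrt{k_t-k_j}\Big). \tag{B.15}$$

**Solving the inequality.** For a large constant $K$, put $\Pi_t=\prod_{j=1}^t(1+KRv_j)$. We claim that $m_{t+1}\le4a_0\Pi_t$ for $0\le t\le T$. This holds for $t=0$. For the induction step, note that $\Pi_{j-1}\le\Pi_t/(1+KR(k_t-k_{j-1}))$. The sum in (B.15) is therefore at most
$$4a_0\Pi_t\int_0^\infty\frac{dz}{1+KRz^2}=\frac{2\pi a_0\Pi_t}{\sqrt{KR}} .$$
So $m_{t+1}\le(2+C/\sqrt K)\,a_0\Pi_t$, which proves the claim.

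It remains to bound $\Pi_T$. Put $r_s=k_{T+1}-k_s$. Lemma B.5 gives $r_s^2\le C(r_{s-1}-r_s)+C/R$. The argument of Section B.4 applies as long as $r_s\ge C/\sqrt R$, and so
$$r_s\le C/s+C/\sqrt R .$$
The indices $j>\sqrt R$ contribute at most $KR\cdot C/\sqrt R$ to $\log\Pi_T$. For $s\le\sqrt R$, Jensen's inequality bounds the contribution of the indices in $(s,2s]$ by $s\log(1+CR/s^2)$. Summing over $s=1,2,4,\dots\le\sqrt R$ and adding the term $j=1$ gives $\log\Pi_T\le C\sqrt R$. This proves (B.14). ∎

### B.6 Proof of Lemma 4.3

By Theorem 3.2, a fresh batch of normalized size $\bar u_j$ maps $a$ to $\sqrt{\bar u_j}\,m_1/\sqrt{k_1}$, where $m_1$ and $k_1$ are computed with $a_0=a$. For a standard normal $\xi$,
$$m_1=e^{-a^2/2}\,\mathbb E[\sinh(a|\xi|);\,|\xi|\ge\gamma],\qquad k_1=e^{-a^2/2}\,\mathbb E[\cosh(a\xi);\,|\xi|\ge\gamma].$$
These formulas also hold for $\gamma=0$. The Cauchy–Schwarz inequality gives
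$$m_1^2/k_1\le e^{-a^2/2}\,\mathbb E[\sinh(a\xi)\tanh(a\xi)]\le e^{-a^2/2}\,\mathbb E[a\xi\sinh(a\xi)]=a^2 .$$
Each batch thus multiplies $a^2$ by at most $\bar u_j\le e^{\bar u_j/e}$, which proves the upper bound.

With threshold zero, the map is $a\mapsto\sqrt{\bar u_j}\,(1-2Q(a))\ge\frac12\sqrt{\bar u_j}\min\{a,1\}$. For the lower bound, use $\lfloor\bar u/32\rfloor$ batches of size $16$, followed by one batch of size $\bar u/2$. ∎
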